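# LAZY PERTURBED PROJECTED GRADIENT DESCENT FINDS SECOND-ORDER POINTS OF BOUND CONSTRAINED PROBLEMS AT A COST SUBLINEAR IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the trade-off between the dimension $d$ and the accuracy $\epsilon$ when second-order stationary (SS2) points are computed under bound constraints from first-order information. The guarantee of perturbed projected gradient descent (PP-GD) is linear in $d$, as is the cost of rebuilding a Hessian at every step. We propose lazy PP-GD (LPP-GD), which activates many bounds in one random move and reuses one finite-difference Hessian on many faces of the box. It finds an $(\epsilon,\sqrt\epsilon)$-SS2 point with $\widetilde{\mathcal O}(\epsilon^{-2}+d^{1/3}\epsilon^{-11/6})$ oracle calls, where PP-GD uses $\widetilde{\mathcal O}(d\epsilon^{-5/2})$. It finds an $(\epsilon,\epsilon)$-SS2 point with $\widetilde{\mathcal O}(d^{1/5}\epsilon^{-3})$ calls. For the second-order conditions of Xie and Wright it needs $\widetilde{\mathcal O}(d^{1/3}\epsilon^{-3/2})$ calls, which matches the best known dimension-dependent rate for unconstrained first-order stationarity. Every query is feasible, every subproblem is convex, and strict complementarity is not assumed.

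***Index Terms***— Bound constraints, strict saddle points, lazy Hessians, gradient complexity, second-order stationary (SS2) points

## 1. INTRODUCTION

We consider the problem

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x),\qquad \mathcal X=\{x\in\mathbb R^d\mid l\le x\le u\},\tag{1}$$

where $f$ is smooth and possibly nonconvex, and $-\infty\le l_i<u_i\le\infty$. Two standard instances are the following.

- *Nonnegative factorization.* The variables are the entries of the factors. Sparse factors make many lower bounds active together.
- *Power control.* Each transmit power lies between zero and a peak value, and interference makes the sum rate nonconcave.

### 1.1. Motivation

An SS2 point of (1) has a small projected gradient and almost no negative curvature among its free variables. Two costs linear in $d$ arise in finding one. First, a line search along negative curvature can hit a bound almost immediately, and this can happen $d$ times before the objective decreases appreciably. Second, building a Hessian takes $d$ gradients.

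Without constraints, the second cost can be spread over many iterations by reusing an old Hessian. Under bounds, an old Hessian is too inaccurate to tell which faces have acceptable curvature, and testing the faces one by one brings back the first cost. The two costs therefore have to be reduced together.

### 1.2. State of the art

Lu, Zhao, Huang and Hong [1] introduced PP-GD and stated an iteration bound linear in $d$. The version proved in [2] is $\widetilde{\mathcal O}(d(\epsilon_G^{-2}+\epsilon_H^{-3}))$ iterations for gradient and curvature tolerances $\epsilon_G$ and $\epsilon_H$. Each curvature search adds $\widetilde{\mathcal O}(\epsilon_H^{-1})$ gradients.

Second-order methods with nonconvex subproblems reach related conditions in about $\epsilon_G^{-3/2}+\epsilon_H^{-3}$ iterations [3, 4]. With finite differences, each iteration costs $d$ gradients. Newton-CG methods target scaled conditions [5, 6]. In particular, Xie and Wright [6] use $\widetilde{\mathcal O}(\min\{d\epsilon^{-3/2},\epsilon^{-7/4}\})$ gradients and Hessian-vector products. Recent upper and lower bounds for constrained first-order stationarity, in several measures, are given in [7, 8].

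For unconstrained first-order stationarity, lazy Hessians give $\mathcal O(d+\sqrt d\,\epsilon^{-3/2})$ gradients [9, 10]. Adding acceleration gives $\widetilde{\mathcal O}(d+d^{1/3}\epsilon^{-3/2})$ [11, 12], while the dimension-free rate is $\widetilde{\mathcal O}(\epsilon^{-7/4})$ [13]. Corresponding lower bounds are reported in [14, 15]. The methods of [11, 12] are the closest to ours in technique, but they do not treat curvature on the faces of a box.

### 1.3. Contributions of this work

We add a separate tolerance $\epsilon_F\le\epsilon_G$ for the gradient of the free variables, which only strengthens the conditions of [1]. The main contributions are as follows.

1. We give a face rounding procedure that reaches a face with acceptable curvature, or decreases the objective, after polylogarithmically many convex solves. Its cost is governed by the error of an old Hessian.
2. We prove a gradient bound for all dimensions and tolerances (Theorem 1). To our knowledge, the rates with factors $d^{1/3}$ and $d^{1/5}$ below are new for bound constrained problems.
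3. We show that the conditions of [6] can be met at the best known cost of unconstrained first-order stationarity, up to logarithms.

| $(\epsilon_F,\epsilon_G,\epsilon_H)$ | Earlier Hessian-free bound | Hessian rebuilt at each step | This paper |
|---|---|---|---|
| $(\epsilon,\epsilon,\sqrt\epsilon)$ | $d\epsilon^{-5/2}$ [1, 2] | $d\epsilon^{-3/2}$ | $\min\{\epsilon^{-2}+d^{1/3}\epsilon^{-11/6},\ \epsilon^{-9/4}\}$ |
| $(\epsilon,\epsilon,\epsilon)$ | $d\epsilon^{-4}$ [2] | $d\epsilon^{-3}$ | $\min\{d^{1/5}\epsilon^{-3},\ \epsilon^{-7/2}\}$ |
| $(\epsilon,\epsilon^{3/4},\sqrt\epsilon)$ | $\epsilon^{-7/4}$ [6], weaker conditions | $d\epsilon^{-3/2}$ | $\min\{d^{1/3}\epsilon^{-3/2},\ \epsilon^{-7/4}\}$ |

Logarithms are omitted. The theorem of [1], which is printed without proof, has a milder dependence on $\epsilon_H$ than that of [2]. Taken as printed it gives $d\epsilon^{-3}$ in the second row, which we also improve.

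Several ideas are borrowed. Acceleration in the norm of an old Hessian is used in [11]. Freezing constraints during a random walk appears in [16, 17], and activating many bounds by a Gaussian projection appears in [18]. Our potential function is modeled on resolvent barriers [19] and shift-and-invert iterations [20].

## 2. PROPOSED ALGORITHM

**Assumption A.** The function $f$ is twice continuously differentiable near $\mathcal X$. On $\mathcal X$, its gradient is $L_1$-Lipschitz and its Hessian is $L_2$-Lipschitz, with $L_1,L_2>0$. We are given $x^0\in\mathcal X$ and a finite $\Delta\ge f(x^0)-\inf_{\mathcal X}f$.

One oracle call returns $f(x)$ and $\nabla f(x)$ at a point $x\in\mathcal X$. We count oracle calls and assume exact arithmetic. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors in the parameters, including $d$, $2+\|\nabla f(x^0)\|$ and the inverse failure probability.

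### 2.1. Principles of the Proposed Algorithm

Define the free set, the closed face and the projected gradient by

$$\mathcal S(x)=\{i\mid l_i<x_i<u_i\},\qquad \overline{\mathcal F}(x)=\{z\in\mathcal X\mid z_i=x_i\ \ \forall i\notin\mathcal S(x)\},$$

$$g_P(x)=L_1\big(x-P_{\mathcal X}(x-\nabla f(x)/L_1)\big),$$

where $P_{\mathcal X}$ is the Euclidean projection. A subscript $S$ denotes a subvector or a principal submatrix, padded with zeros when needed.

Let $0<\epsilon_F\le\epsilon_G$ and $0<\epsilon_H\le L_1$. We seek $x\in\mathcal X$ with

$$\|g_P(x)\|\le\epsilon_G,\qquad \|\nabla f(x)_{\mathcal S(x)}\|\le\epsilon_F,\qquad \nabla^2f(x)_{\mathcal S(x)}\succeq-\epsilon_HI.\tag{2}$$

The first and third conditions define the $(\epsilon_G,\epsilon_H)$-SS2 points of [1], with the projected gradient scaled by $L_1$ as in [2].

The method has one tuning parameter $\kappa\ge1$, which controls how long a Hessian is reused. For a failure probability $\delta\in(0,1)$, set

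$$\gamma=\frac{\epsilon_H}{4},\quad r=\min\Big\{\frac{\gamma}{L_2},\frac{\epsilon_F}{8\gamma}\Big\},\quad R=\frac{\kappa\epsilon_H}{L_2},\quad \rho=\min\Big\{\gamma,\frac{\epsilon_F}{8R}\Big\},\quad \theta=\min\Big\{\frac{\gamma r^2}{6},\frac{\epsilon_G^2}{16L_1}\Big\},$$

$$b=0.95,\quad p=\lceil10\ln(8d)\rceil,\quad \Lambda=\lceil20\ln(L_1/\gamma)\rceil,\quad T=2\cdot10^4p\Lambda,\quad \eta=\frac{\theta}{6T},$$

$$K=\lceil480\Delta/\theta+8\ln(2/\delta)\rceil,\quad \delta'=\frac{\delta}{2K},\quad n=\lceil128\ln(8T/\delta')\rceil.$$

The constants are not optimized. Note that $r\le R$, $T\ge10^7$ and $\delta'\le1/10$.

The method keeps an *anchor* $a$, the point where the Hessian was last estimated. It measures progress by

$$\phi(x)=f(x)+\frac\rho2\|x-a\|^2 .$$

The quadratic term ensures that the iterates move far from the anchor only when $f$ decreases substantially.

**Algorithm 1** Lazy Perturbed Projected Gradient Descent (LPP-GD)

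1. Set $x=a=x^0$ and $B=\mathsf{Snapshot}(a)$.
2. **Repeat** lines 3–7 at most $K$ times:
3. &emsp; Compute $(y,\mathsf{flag})$ from $(x,a,B)$ by Algorithm 2.
4. &emsp; **If** $\mathsf{flag}=\Diamond$ and $\|g_P(y)\|\le\epsilon_G$, **output** $y$ and stop.
5. &emsp; **If** $\mathsf{flag}=\Diamond$, set $y\leftarrow P_{\mathcal X}(y-\nabla f(y)/L_1)$.
6. &emsp; **If** $\phi(y)\le\phi(x)$, set $x\leftarrow y$.
7. &emsp; **If** $\|x-a\|>R$, set $a\leftarrow x$ and $B\leftarrow\mathsf{Snapshot}(a)$.

### 2.2. Hessian snapshots (shown in lines 1 and 7)

If $\kappa\epsilon_H\ge L_1$, the snapshot is $B=0$ and costs nothing. Otherwise, each column of $\nabla^2f(a)$ is estimated by a feasible one-sided gradient difference with step at most $\epsilon_H/(\sqrt dL_2)$, and the result is symmetrized. This takes at most $d+1$ calls and has spectral error at most $\epsilon_H$. In both cases, whenever line 3 is reached,

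$$\|x-a\|\le R,\qquad \|B-\nabla^2f(x)\|\le\beta\triangleq8\kappa\gamma.\tag{3}$$

### 2.3. Face rounding (shown in line 3)

During one call of Algorithm 2, the point $x$ is fixed, and so is the model

$$H=\nabla^2f(x)+(\rho+\gamma)I,\qquad q(y)=\nabla\phi(x)^\top(y-x)+\tfrac12(y-x)^\top H(y-x).$$

The matrix $H$ is accessed only through gradient differences. Since $L_2r\le\gamma$, Taylor's theorem gives

$$\phi(y)\le\phi(x)+q(y)-\tfrac\gamma3\|y-x\|^2\qquad\text{for } y\in\mathcal X,\ \|y-x\|\le r.\tag{4}$$

The procedure keeps a point $y\in\overline{\mathcal F}(x)$ and a level $\lambda\in[\gamma,L_1]$. With $S=\mathcal S(y)$, it aims to preserve

$$H_S\succeq-\lambda I\tag{5}$$

while lowering $\lambda$. Under (5), put $M=H_S+2\lambda I$ and $J=\lambda M^{-1}$. Then $M\succeq\lambda I$ and $0\prec J\preceq I$. Eigenvalues of $J$ near one correspond to the curvature that prevents $\lambda$ from being lowered.

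**On the use of perturbed proximal moves.** For $\xi\in\mathbb R^S$, let

$$s(\xi)=\arg\min\{q(y+s)+\lambda\|s\|^2-\xi^\top s\mid y+s\in\overline{\mathcal F}(y)\}.\tag{6}$$

This problem is $\lambda$-strongly convex, so $s(\cdot)$ is $(1/\lambda)$-Lipschitz. Put $G=\|\nabla\phi(x)\|+4L_1r$ and $\zeta=\eta/(100G)$. The operation $\mathsf{Move}(\xi)$ computes $y'\in\overline{\mathcal F}(y)$ with

$$\|y'-y-s(\xi)\|\le\zeta,\qquad \mathcal S(y')\subseteq\mathcal S(y+s(\xi)).\tag{7}$$

If $\|y'-x\|\le r$, it sets $y\leftarrow y'$. Otherwise Algorithm 2 ends at once and returns a point of the segment $[y,y']$ at distance $r$ from $x$, with flag $\emptyset$.

**Algorithm 2** Face Rounding

1. Set $y=x$ and $\lambda=L_1$.
2. **While** $\lambda>\gamma$, repeat lines 3–6:
3. &emsp; **If** $T$ moves have been made, **return** $(y,\emptyset)$.
4. &emsp; Draw $w_1,\dots,w_n\sim\mathcal N(0,I_S)$ independently. Compute $\nu$ within $b^p/100$ of $\bar\nu=(\frac1n\sum_j\|J^pw_j\|^2)^{1/2}$, with $\nu=0$ if $S$ is empty.
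5. &emsp; **If** $\nu\le b^p/2$, set $\lambda\leftarrow\max\{b\lambda,\gamma\}$.
6. &emsp; **Else** draw a fresh $w\sim\mathcal N(0,I_S)$ and perform $\mathsf{Move}(\sqrt{\lambda\eta}\,J^pw/\nu)$.
7. Perform $\mathsf{Move}(0)$ and **return** $(y,\Diamond)$.

*Remark 1.* The covariance of the perturbation is proportional to $J^{2p}$, so one move acts on all offending eigenvectors together. Either the newly active bounds remove a fixed fraction of the potential $\operatorname{tr}J^{2p+1}$ on average, or the model decreases on average. Lemma 2 makes this precise.

## 3. CONVERGENCE ANALYSIS

We give four lemmas and then the main theorem. The first lemma shows that one snapshot preconditions the subproblems on every face.

**Lemma 1.** *Assume (3) and (5). Let $\mathcal C\subseteq\mathbb R^S$ be a closed, possibly unbounded box containing $0$, and let $c\in\mathbb R^S$ and $\tau>0$. A point of $\mathcal C$ within $\tau$ of $\arg\min_{s\in\mathcal C}\{\frac12s^\top Ms-c^\top s\}$ can be computed with $\mathcal O(\sqrt\kappa\log(2+\|c\|/(\gamma\tau)))$ calls.*

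*Consequently, line 4 of Algorithm 2 and each move cost $\sqrt\kappa$ calls, times a factor polylogarithmic in the parameters, in $G$, and in the norms of the Gaussian vectors drawn.*

*Proof.* If $v$ is supported on $\mathcal S(x)$, then $x+hv\in\mathcal X$ for all small $h>0$. The quotient $(\nabla f(x+hv)-\nabla f(x))/h$ is within $L_2h\|v\|^2/2$ of $\nabla^2f(x)v$. So one call gives $Hv$ to any prescribed accuracy.

Let $Q=B_S+(\rho+\gamma+2\lambda+\beta)I$. By (3) and $M\succeq\gamma I$,

$$M\preceq Q\preceq M+2\beta I\preceq17\kappa M.$$

In the variable $Q^{1/2}s$, the objective is therefore $1$-smooth and $\mu$-strongly convex with $\mu=1/(17\kappa)$. Projections in this variable need no oracle calls, because $Q$ is known.

We use [21, Proposition 4]. For such an objective, accelerated projected gradient descent with exact projections and gradient errors of norm at most $e$ has optimality gaps satisfying

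$$\sqrt{\mathrm{gap}_k}\le(1-\sqrt\mu)^{k/2}\sqrt{2\,\mathrm{gap}_0}+ke\sqrt{2/\mu}.$$

Starting from $s=0$ gives $\mathrm{gap}_0\le\|c\|^2/(2\lambda)$. The distance to the minimizer is at most $\sqrt{2\,\mathrm{gap}_k/\lambda}$. Taking $k$ of the stated order, and then $e$ small enough, proves the first claim.

The choice $\mathcal C=\mathbb R^S$, $c=\lambda v$ computes $Jv$. Since $\|J\|\le1$, applying it $p$ times computes $J^pw$ with error at most $p\tau$. This implements line 4, as $\log(b^{-p})=\mathcal O(\log(8d))$.

Problem (6) has the stated form with $c=\xi-\nabla q(y)_S$, and its solution is $(1/\lambda)$-Lipschitz in $c$. Both terms of $c$ can be approximated as above, using $\nu>b^p/2$ for $\xi$. Hence we can compute a feasible $\hat s$ within $\tau=\zeta/(2\sqrt d)$ of $s(\xi)$.

Now move each coordinate of $y+\hat s$ that is within $\tau$ of a bound to its nearest bound. Every coordinate active at $y+s(\xi)$ becomes active, and the total error is at most $(1+\sqrt d)\tau\le\zeta$. This gives (7). ∎

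**Lemma 2.** *Assume (5), and suppose that $\Phi\triangleq\operatorname{tr}J^{2p}\ge b^{2p}/8$. Let $\xi=\sigma J^pw/\sqrt\Phi$, where $\sigma>0$ and $w\sim\mathcal N(0,I_S)$. Define*

$$S'=\mathcal S(y+s(\xi)),\quad J'=\lambda(M_{S'})^{-1},\quad \Psi=\operatorname{tr}J^{2p+1},\quad D=1-\operatorname{tr}\big((J')^{2p+1}\big)/\Psi .$$

*Then $\Psi\ge0.9\,\Phi$ and $0\le D\le1$. Moreover, there is a random variable $Y$ such that*

$$q(y+s(\xi))-q(y)\le\frac{\sigma^2}{\lambda}Y,\qquad \mathbb EY\le2\,\mathbb ED-0.3,\qquad \mathbb EY^2\le22^2.\tag{8}$$

*Proof. Step 1: trace inequalities.* The power mean inequality and $J\preceq I$ give

$$1\ge\alpha_0\triangleq\Psi/\Phi\ge(\Phi/d)^{1/(2p)}\ge b(8d)^{-1/(2p)}\ge0.95e^{-0.05}>0.9 .$$

For every vector $h$,

$$h^\top J'h=\lambda\max\{2h^\top t-t^\top Mt\mid \operatorname{supp}t\subseteq S'\}.\tag{9}$$

So the padded matrix $J'$ decreases in the semidefinite order when $S'$ shrinks. In particular $0\preceq J'\preceq J$, and monotonicity of eigenvalues gives $D\in[0,1]$.

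Let $h_i$ be an orthonormal eigenbasis of $J'$ with eigenvalues $t_i$. Jensen's inequality gives $h_i^\top J^{2p}h_i\ge(h_i^\top Jh_i)^{2p}\ge t_i^{2p}$. Multiplying by $t_i$ and summing,

$$\operatorname{tr}\big((J')^{2p+1}\big)\le\operatorname{tr}(J^{2p}J')\le\Psi.\tag{10}$$

*Step 2: response to the perturbation.* Fix which coordinates of $y+s(\xi)$ are free, at the lower bound, and at the upper bound. On the set of $\xi$ with this pattern, the optimality conditions of (6) make $s(\xi)$ affine with linear part $J'/\lambda$. The set is described by linear inequalities, so its boundary has measure zero. There are finitely many patterns and $\xi$ has a density. Hence the Jacobian of $s$ equals $J'/\lambda$ almost surely.

Put $z=\xi/\sigma$ and $v=\lambda s(\xi)/\sigma$. Then $\mathbb E\|z\|^2=1$ and $\mathbb E\|z\|^4\le3$. Gaussian integration by parts applies to the Lipschitz map $s$ and gives

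$$\alpha\triangleq\mathbb E\,z^\top v=\mathbb E\operatorname{tr}(J^{2p}J')/\Phi .$$

By (10), $0\le\alpha\le\alpha_0$ and $\mathbb ED\ge1-\alpha/\alpha_0$. By Cauchy–Schwarz, $\mathbb E\|v\|^2\ge\alpha^2$.

*Step 3: descent.* Compare the minimizer $s=s(\xi)$ of (6) with the feasible point $0$. Strong convexity gives

$$q(y+s)-q(y)\le\xi^\top s-\tfrac32\lambda\|s\|^2=\frac{\sigma^2}{\lambda}X,\qquad X\triangleq z^\top v-\tfrac32\|v\|^2 .$$

By Step 2,

$$\mathbb EX-2\,\mathbb ED\le\alpha-\tfrac32\alpha^2-2(1-\alpha/\alpha_0).$$

The right side has derivative $1-3\alpha+2/\alpha_0\ge0$ on $[0,\alpha_0]$. It is therefore at most $\alpha_0-\frac32\alpha_0^2\le-0.3$.

*Step 4: second moment.* The vector $v_0=\lambda s(0)/\sigma$ is deterministic, and $\|v-v_0\|\le\|z\|$.

If $\|v_0\|\le2$, take $Y=X$. Then $|Y|\le\|z\|(2+\|z\|)+\frac32(2+\|z\|)^2\le6.5\|z\|^2+10$.

If $\|v_0\|>2$, then $\|v\|^2\ge\frac12\|v_0\|^2-\|z\|^2\ge2-\|z\|^2$. Hence $X\le\frac12\|z\|^2-\|v\|^2\le\frac32\|z\|^2-2$. Take this last expression as $Y$. It has mean $-1/2$ and obeys the same bound on $|Y|$.

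In both cases $(\mathbb EY^2)^{1/2}\le6.5\sqrt3+10<22$. ∎

**Lemma 3.** *Assume (3), and let $(y,\mathsf{flag})$ be returned by Algorithm 2. There is an event $\mathcal E$ of probability at least $1-\delta'$ on which:*

*(a) $y\in\mathcal X$, $\|y-x\|\le r$, and the cost is $\widetilde{\mathcal O}(\sqrt\kappa)$ calls, where the logarithms include $G$;*

*(b) if $\mathsf{flag}=\Diamond$, then $y$ satisfies the last two conditions of (2).*

*Furthermore, with probability at least $1/2$, the event $\mathcal E$ occurs and*

$$\phi(y)-\phi(x)\le\begin{cases}\theta,&\mathsf{flag}=\Diamond,\\-\theta/120,&\mathsf{flag}=\emptyset.\end{cases}\tag{11}$$

*Proof. Step 1: the invariant.* For $A\succeq0$, the mean of $n$ independent Gaussian quadratic forms $w_j^\top Aw_j$ lies in $[\frac34,\frac54]\operatorname{tr}A$ except with probability $2e^{-n/128}$ [22]. Call an estimate in line 4 *accurate* if $\bar\nu^2\in[\frac34,\frac54]\Phi$.

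There are at most $T+\Lambda\le2T$ estimates and at most $2T(n+1)$ Gaussian vectors. Let $\mathcal E$ be the event that all estimates are accurate and the squared norms of these vectors sum to at most $4T(n+1)d/\delta'$. A union bound and Markov's inequality give $\Pr(\mathcal E)\ge1-\delta'$.

Condition (5) holds initially, and moves preserve it because $S$ only shrinks. Suppose that the current estimate is accurate.

- If $\nu\le b^p/2$, then $\Phi\le\frac43(0.51b^p)^2\le b^{2p}$, so $\|J\|\le b$. Thus $H_S\succeq-(2-1/b)\lambda I\succeq-b\lambda I$, and line 5 preserves (5).
- If $\nu>b^p/2$, then $\bar\nu\in[0.98,1.02]\nu$. Thus $\omega\triangleq\Phi/\nu^2\in[\frac12,2]$ and $\Phi\ge b^{2p}/8$. Lemma 2 applies to line 6 with $\sigma^2=\omega\lambda\eta$.

So (5) holds as long as the estimates are accurate, and Lemma 1 proves (a).

*Step 2: the returned face.* Suppose that $\mathsf{flag}=\Diamond$. Then (5) holds with $\lambda=\gamma$, and

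$$\nabla^2f(y)_{\mathcal S(y)}\succeq-(2\gamma+\rho+L_2r)I\succeq-\epsilon_HI .$$

Let $\bar y$ be the point before line 7. The gradient of $q+\gamma\|\cdot-\bar y\|^2$ is $2L_1$-Lipschitz and vanishes on the free coordinates of $\bar y+s(0)$. Since $\eta\le\gamma r^2$, we have $2L_1\zeta\le\gamma r/2$. By (7),

$$\|\nabla q(y)_{\mathcal S(y)}\|\le2L_1\zeta+2\gamma\|y-\bar y\|\le4.5\gamma r .$$

Also $\|\nabla\phi(y)-\nabla q(y)\|\le\gamma r+L_2r^2/2\le1.5\gamma r$ and $\|\nabla f(y)-\nabla\phi(y)\|\le2\rho R$. Therefore $\|\nabla f(y)_{\mathcal S(y)}\|\le6\gamma r+2\rho R\le\epsilon_F$. This proves (b).

*Step 3: the model cannot rise much.* The objective of (6) is convex and is no larger at $s(\xi)$ than at $0$. For $t\in[0,1]$ it follows that

$$q(y+ts(\xi))-q(y)\le t\xi^\top s(\xi)-\lambda t^2\|s(\xi)\|^2\le\|\xi\|^2/(4\lambda).$$

The point kept or returned by a move is within $\zeta\le r$ of such a point. Since $\|\nabla q\|\le G$ within distance $2r$ of $x$, this error changes $q$ by at most $\eta/100$.

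Consider the random moves made before any inaccurate estimate. The sum of their values $\|\xi\|^2/(4\lambda)$ has mean at most $T\eta/2$. So it is at most $5T\eta$, except with probability $1/10$. In that case, on $\mathcal E$, the returned point satisfies

$$q(y)\le5T\eta+(T+1)\eta/100\le\theta .$$

By (4), this proves (11) for flag $\Diamond$. If the procedure returns at distance $r$ from $x$, then (4) gives $\phi(y)-\phi(x)\le\theta-\gamma r^2/3\le-\theta$.

*Step 4: return in line 3.* Attach $\omega_j,Y_j,D_j$ to the $j$th random move. On $\mathcal E$, every such move starts with $b^{2p}/9\le\Psi\le d$. By (7) and (9), move $j$ multiplies $\Psi$ by at most $1-D_j\le e^{-D_j}$. Counting the last move of a level separately, the sum of the $D_j$ at one level is at most

$$1+\ln(9d)+2p\ln(1/b)\le p .$$

There are at most $\Lambda$ levels above $\gamma$, so $\sum_jD_j\le p\Lambda$ on $\mathcal E$.

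For $j\le T$, let $W_j=\omega_jY_j-4D_j$ if move $j$ is made before any inaccurate estimate, and let $W_j=-0.15$ otherwise. Condition on everything preceding the Gaussian vector of that move. By (8), $W_j$ has conditional mean at most $-0.15$ and conditional second moment at most $48^2$. Chebyshev's inequality for the centered martingale gives

$$\Pr\Big(\sum_{j\le T}W_j>-0.1T\Big)\le\frac{48^2T}{(0.05T)^2}\le\frac1{10}.$$

Outside this exception, on $\mathcal E$, a return in line 3 has

$$q(y)\le\eta\sum_{j\le T}(W_j+4D_j+0.01)\le\eta(4p\Lambda-0.09T)\le-0.05T\eta=-\theta/120 .$$

Now (4) gives (11). The three exceptional events have total probability at most $3/10$. ∎

**Lemma 4.** *If $y\in\mathcal X$, $\|y-a\|\le2R$ and $\|g_P(y)\|>\epsilon_G$, then $y^+=P_{\mathcal X}(y-\nabla f(y)/L_1)$ satisfies $\phi(y^+)\le\phi(y)-2\theta$.*

*Proof.* Let $g=\|g_P(y)\|$. The step has length $g/L_1$ and decreases $f$ by at least $g^2/(2L_1)$. Since $2\rho R\le\epsilon_F/4\le g/4$ and $\rho\le L_1/4$, the anchor term increases by at most

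$$\frac{2\rho Rg}{L_1}+\frac{\rho g^2}{2L_1^2}\le\frac{3g^2}{8L_1}.$$

The net decrease is at least $\epsilon_G^2/(8L_1)\ge2\theta$. ∎

It remains to count iterations and snapshots. Define

$$N=1+\Delta\Big(\frac{L_1}{\epsilon_G^2}+\frac{\epsilon_H}{\epsilon_F^2}+\frac{L_2^2}{\epsilon_H^3}\Big),\qquad N_1=\frac{L_2\Delta}{\epsilon_F\epsilon_H},\qquad N_2=\frac{L_2^2\Delta}{\epsilon_H^3}.$$

**Theorem 1.** *(Convergence rate) Let Assumption A hold and let $\kappa\ge1$. With probability at least $1-\delta$, Algorithm 1 outputs a point satisfying (2), using at most*

$$1+16N_1/\kappa+8N_2/\kappa^2$$

*snapshots and $\widetilde{\mathcal O}(\sqrt\kappa N)$ other oracle calls. For a suitable $\kappa$, computable from the inputs, the total number of calls is*

$$\widetilde{\mathcal O}\Big(\min\Big\{\,d+N+(dN_1N^2)^{1/3}+(dN_2N^4)^{1/5},\ \ N\sqrt{L_1/\epsilon_H}\,\Big\}\Big).\tag{12}$$

*Proof.* The value $\phi(x)$ starts at $f(x^0)$ and is at least $\inf_{\mathcal X}f$. It never increases, since line 6 accepts no increase and line 7 resets the anchor term to zero.

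The events $\mathcal E$ of all calls hold together with probability at least $1-K\delta'=1-\delta/2$. In that case any output satisfies (2), by Lemma 3(b) and line 4.

Call an iteration *good* if $\mathcal E$ and (11) hold. Count iterations after termination, or after a failure of $\mathcal E$, as good too. Each iteration is good with conditional probability at least $1/2$. By comparison with a binomial variable and Hoeffding's inequality, more than $K/4$ iterations are good except with probability $e^{-K/8}\le\delta/2$.

By (11) and Lemma 4, an executed good iteration either terminates or decreases $\phi(x)$ by at least $\theta/120$. Since $K\theta/480>\Delta$, the algorithm terminates correctly with probability at least $1-\delta$.

While the anchor is fixed, $\phi(x)\le\phi(a)=f(a)$. Consecutive anchors therefore satisfy

$$f(a_{j+1})\le f(a_j)-\tfrac\rho2\|a_{j+1}-a_j\|^2,\qquad \|a_{j+1}-a_j\|>R .$$

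So the anchor changes at most $2\Delta/(\rho R^2)\le16N_1/\kappa+8N_2/\kappa^2$ times.

The same inequalities give $\sum_j\|a_{j+1}-a_j\|\le2\Delta/(\rho R)$. Hence $\|x-x^0\|\le R+2\Delta/(\rho R)$ in line 3, and $G$ is polynomially bounded in the parameters. Since $\Delta/\theta=\mathcal O(N)$, Lemma 3(a) bounds the remaining calls by $\widetilde{\mathcal O}(\sqrt\kappa N)$.

The total is $\widetilde{\mathcal O}(\sqrt\kappa N+d+dN_1/\kappa+dN_2/\kappa^2)$. The choice

$$\kappa=\max\{1,\ (dN_1/N)^{2/3},\ (dN_2/N)^{2/5}\}$$

gives the first expression in (12). The choice $\kappa=L_1/\epsilon_H$ makes snapshots free and gives the second. ∎

*Remark 2.* The savings in oracle calls have an arithmetic price. When $B\ne0$, the method stores a $d\times d$ matrix, and each projection in Lemma 1 is a strictly convex quadratic program over a box. When $B=0$, projections are coordinatewise.

*Remark 3.* The snapshot is used only through submatrices $B_S$ with $S\subseteq\mathcal S(x)$, so its columns can be computed on demand. Outside the logarithms, $d$ in (12) can thus be replaced by any known bound on the number of variables that are free at some iterate $x$ sharing one anchor.

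## 4. ILLUSTRATIVE EXAMPLES

We evaluate (12) in three cases, treating $L_1$, $L_2$ and $\Delta$ as constants and $\epsilon$ as small.

**Case 1: The usual SS2 tolerances.** Let $\epsilon_F=\epsilon_G=\epsilon$ and $\epsilon_H=\sqrt\epsilon$. Then $N\asymp\epsilon^{-2}$ and $N_1\asymp N_2\asymp\epsilon^{-3/2}$. The fifth-root term is a weighted geometric mean of the two terms before it, so the cost is

$$\widetilde{\mathcal O}\big(\min\{\epsilon^{-2}+d^{1/3}\epsilon^{-11/6},\ \epsilon^{-9/4}\}\big).$$

This improves on $d\epsilon^{-5/2}$ in every dimension. For $d=\epsilon^{-t}$ with $1/2<t<5/4$, it is polynomially smaller than both $d\epsilon^{-3/2}$ and the snapshot-free bound $\epsilon^{-9/4}$. At $t=3/4$, those two equal $\epsilon^{-27/12}$, while ours is $\epsilon^{-25/12}$. For $d\le\epsilon^{-1/2}$, this case gives no gain over $d\epsilon^{-3/2}$.

**Case 2: Equal tolerances.** Let $\epsilon_F=\epsilon_G=\epsilon_H=\epsilon$. Then $N\asymp N_2\asymp\epsilon^{-3}$ and $N_1\asymp\epsilon^{-2}$. The fifth-root term dominates for $d\le\epsilon^{-5/2}$, and the second expression in (12) is smaller beyond that. The cost is

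$$\widetilde{\mathcal O}\big(\min\{d^{1/5}\epsilon^{-3},\ \epsilon^{-7/2}\}\big).$$

The exponent $1/5$ comes from the anchor term. In this regime, the decrease of $f$ between snapshots grows quadratically with the distance traveled.

**Case 3: The conditions of Xie and Wright.** Let $\mathcal X=\{x\mid x_i\ge0,\ i\in\mathcal I\}$ and $\mathcal I^+=\{i\in\mathcal I\mid x_i\le\sqrt\epsilon\}$. Let $V$ be diagonal with entries $x_i$ on $\mathcal I^+$ and $1$ elsewhere. The conditions of [6, Definition 1] are

$$\|V\nabla f(x)\|\le2\epsilon,\qquad \nabla_if(x)\ge-\epsilon^{3/4}\ \ (i\in\mathcal I^+),\qquad V\nabla^2f(x)V\succeq-\sqrt\epsilon I .$$

They follow from (2) with $(\epsilon_F,\epsilon_G,\epsilon_H)=(\epsilon,\epsilon^{3/4},\sqrt\epsilon)$. Indeed, $0\preceq V\preceq I$, the matrix $V$ vanishes on active coordinates, and $g_P(x)_i=\nabla_if(x)$ whenever $\nabla_if(x)<0$.

Here $N\asymp N_1\asymp N_2\asymp\epsilon^{-3/2}$, so the cost is

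$$\widetilde{\mathcal O}\big(\min\{d^{1/3}\epsilon^{-3/2},\ \epsilon^{-7/4}\}\big).$$

The factor $d$ in the bound of [6] is replaced by $d^{1/3}$. The resulting rates are those of [11–13] for finding a small gradient without constraints.

## 5. CONCLUSION AND FUTURE WORK

We have shown that one old Hessian can serve many faces of a box, provided that bounds are activated in large random batches. This gives gradient bounds for SS2 points with factors $d^{1/3}$ and $d^{1/5}$ in place of $d$.

We prove no lower bounds, and the optimality of the dimension-dependent exponents in Cases 1 and 2 remains open. As in [1], condition (2) does not test directions that leave an active bound with a zero multiplier. Testing all such directions is NP-hard in general [23]. Extending the dimension-dependent rates to general linear constraints would require a replacement for the coordinatewise rounding in Lemma 1.

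## 6. REFERENCES

[1] S. Lu, Z. Zhao, K. Huang, and M. Hong, "Perturbed projected gradient descent converges to approximate second-order points for bound constrained nonconvex problems," in *Proc. ICASSP*, 2019.

[2] S. Lu, M. Razaviyayn, B. Yang, K. Huang, and M. Hong, "SNAP: Finding approximate second-order stationary solutions efficiently for non-convex linearly constrained problems," arXiv:1907.04450, 2019.

[3] C. Cartis, N. I. M. Gould, and P. L. Toint, "Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints," arXiv:1811.01220, 2018.

[4] M. Nouiehed and M. Razaviyayn, "A trust region method for finding second-order stationarity in linearly constrained non-convex optimization," arXiv:1904.06784, 2019.

[5] M. O'Neill and S. J. Wright, "A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees," *IMA Journal of Numerical Analysis*, 2021.

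[6] Y. Xie and S. J. Wright, "Complexity of a projected Newton-CG method for optimization with bounds," arXiv:2103.15989, 2021.

[7] X. Jiang, C. He, J. Li, M. Hong, and S. Zhang, "LUR framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates," arXiv:2612.12556, 2026.

[8] "The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness," arXiv:2612.32206, 2026.

[9] N. Doikov, E. M. Chayti, and M. Jaggi, "Second-order optimization with lazy Hessians," in *Proc. ICML*, 2023.

[10] N. Doikov and G. N. Grapiglia, "First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians," arXiv:2309.02412, 2023.

[11] D. Adil, B. Bullins, A. Sidford, and C. Zhang, "Balancing gradient and Hessian queries in non-convex optimization," arXiv:2510.20786, 2025.

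[12] L. Chen, C. Liu, L. Luo, and J. Zhang, "Faster Newton methods for convex and nonconvex optimization in gradient complexity," arXiv:2501.17488.

[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Accelerated methods for nonconvex optimization," *SIAM Journal on Optimization*, 2018.

[14] W. Wu et al., "Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension," arXiv:2610.22208, 2026.

[15] H. Zhang et al., "Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization," arXiv:2610.00245, 2026.

[16] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM Journal on Computing*, 2015.

[17] D. Avdiukhin, C. Jin, and G. Yaroslavtsev, "Escaping saddle points with inequality constraints via noisy sticky projected gradient descent," in *Workshop on Optimization for Machine Learning*, 2019.

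[18] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM Journal on Computing*, 2017.

[19] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing*, 2012.

[20] D. Garber et al., "Faster eigenvector computation via shift-and-invert preconditioning," in *Proc. ICML*, 2016.

[21] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *Proc. NIPS*, 2011, arXiv:1109.2415.

[22] F. Roosta-Khorasani and U. Ascher, "Improved bounds on sample size for implicit matrix trace estimators," *Foundations of Computational Mathematics*, 2015.

[23] M. Nouiehed, J. D. Lee, and M. Razaviyayn, "Convergence to second-order stationarity for constrained non-convex optimization," arXiv:1810.02024, 2018.
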